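# POLYNOMIAL BOUNDS FOR ASCENT PATHS AND FACE EXITS IN THE MAXIMIZATION OF CONCAVE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $f$ be a polynomial of degree at most $d\ge2$ that is concave on $\mathbb R^n$. Along any sequence with increasing function values in a compact convex set of diameter $R$, we prove that the increments of $f$, divided by the norms of the gradient, add up to $O(R\,nd/\ln d)$, whatever the coefficients. Hence an active set method using the exit rule of Friedlander and Martínez with parameter $M$ leaves each face of dimension $\eta\ge1$ only $O(M\eta d/\ln d)$ times. Their bound is exponential in $\eta$. Both orders are attained, the second within a model algorithm, when the dimension is at least $100\ln d$ and $M\ge40$. If $f$ has a maximizer, every gradient trajectory has length $O(\sqrt{nd\ln d})$ times its initial distance to that point. This is optimal up to a power of $\ln d$ when $n$ exceeds a constant multiple of $\ln^3d$. The upper bounds also cover $\ell_p$ regression objectives with $2\le p\le d$.*

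**Keywords:** Optimization; box constraints; concave polynomials; gradient trajectories.

## 1. INTRODUCTION

Consider the problem

$$\text{Maximize } f(x)\quad\text{s.t. } l\le x\le u, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is concave with continuous gradient $g$. An active set method works on one face of the box at a time, and it must decide when to leave a face without having maximized $f$ on it.

In [7], Friedlander and Martínez required the next point to be better than the whole face. In [8] they relaxed this to

$$f(x^{k+1})>f(x^k)+\frac{D_I}{M}\,\|g_I(x^k)\|, \tag{1.2}$$

where $D_I$ is the diameter of the face, $g_I$ is the gradient inside it, and $M$ is a parameter. A face can now be revisited. By packing balls, they showed that a face of dimension $\eta$ is left at most

$$[\,2(M+1)\eta^{1/2}\,]^{\eta} \tag{1.3}$$

times. They pointed out that (1.3) does not depend on $f$, $l$ or $u$, and they expected the actual number to be far smaller.

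This question is part of a more general one. For a compact convex set $X$, define

$$V(f,X)=\sup\ \sum_{i=0}^{N-1}\frac{f(x^{i+1})-f(x^i)}{\|g(x^i)\|}. \tag{1.4}$$

The supremum is over all finite sequences in $X$ with $f(x^0)\le\dots\le f(x^N)$ and $g(x^i)\ne0$ for $i<N$. This quantity controls the number of exits (1.2). It also controls the distance travelled by any method satisfying an angle condition and Armijo's rule, and the length of gradient trajectories. It is a discrete form of the *talweg* integral behind the Kurdyka–Łojasiewicz inequality (see [1, 3, 11]).

The following is known about bounds that are free of condition numbers.

- For smooth concave functions, $V$ can be infinite even in the plane, by an example of Bolte, Daniilidis, Ley and Mazet [3].
- Gradient trajectories of concave functions obey a bound depending only on $n$ and the diameter (Manselli and Pucci [12]; see also [5]). The known bounds are at least exponential in $n$.
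- For arbitrary polynomials of degree $d$, D'Acunto and Kurdyka [4] use talwegs to bound trajectories in the unit ball by a quantity of order $c(n)d^{\,n-1}$.
- For concave quadratics, Gupta, Balakrishnan and Ramdas [9] show that the worst length of a gradient trajectory is of order $\sqrt n$ times the distance to the solution set.

To our knowledge, no bound polynomial in $n$ was available even for concave quartics.

This paper contains two main results for polynomials of degree at most $d$ that are concave on $\mathbb R^n$. The first is

$$V(f,X)\le C\,\frac{nd}{\ln d}\,\operatorname{diam}X, \tag{1.5}$$

and this order is attained on a cube whenever $n\ge100\ln d$. Thus (1.3) can be replaced by $1+CM\eta d/\ln d$. For fixed $M$, exponentially many exits from one face require an exponentially large degree.

The second is that a gradient trajectory starting at distance $R$ from a maximizer has length at most $CR\sqrt{nd\ln d}$. For $n\ge C\ln^3d$ we construct trajectories of length at least $cR\sqrt{nd}/\ln^2d$. Exponentially long trajectories of general convex functions have been reported informally by S. Bubeck, and we claim nothing new for unrestricted degree.

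The upper bounds rest on one observation. Once the optimality gap has been halved a sufficiently large multiple of $d$ times, the error of the current point is almost orthogonal to the earlier gradients. Different stages of an ascent therefore use different dimensions. A stage with $m$ well separated points uses about $\ln m$ dimensions, and Lemma 3.2 shows that these costs add up.

The growth condition (2.2) resembles inequalities used for $\ell_p$ regression in [2]. Our examples use widely separated weights, as in [9]. Lemma 4.1 approximates a helix in few dimensions, a theme found in [14], and is proved by Maurey's sampling argument.

### Notation

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. $\#S$ is the cardinality of $S$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

$T_k$ is the Chebyshev polynomial of degree $k$. We use two classical facts.

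- *Chebyshev's inequality* [13]. If a polynomial $b$ of degree at most $d$ satisfies $|b|\le1$ on $[-1,1]$, then $|b(t)|\le(2|t|)^d$ for $|t|\ge1$.
- *Hoeffding's inequality* [10]. An average of $m$ independent variables with values in $[-\Gamma,\Gamma]$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2\Gamma^2))$.

## 2. THE MODEL ALGORITHMS

### General Hypotheses

Throughout, $d\ge2$ is an integer, and $f$ is concave and continuously differentiable on all of $\mathbb R^n$. Write

$$E(x,h)=f(x)+\langle g(x),h\rangle-f(x+h)\ge0. \tag{2.1}$$

We say that $f$ has *order* $d$ if

$$E(x,rh)\le(16|r|)^d\,E(x,h)\qquad\text{for all } x,h\in\mathbb R^n,\ |r|\ge1. \tag{2.2}$$

This property is preserved by sums, nonnegative multiples and affine substitutions. In particular, it passes to the restriction of $f$ to an affine subspace.

**LEMMA 2.1:** *Every concave polynomial of degree at most $d$ has order $d$. So does $-\|Ax-b\|_p^p$, for any matrix $A$, vector $b$ and real $p\in[2,d]$.*

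*Proof:* If $f$ is a polynomial, then $r\mapsto E(x,rh)$ has degree at most $d$. On $[0,1]$ it takes values in $[0,E(x,h)]$. For $|r|\ge1$, Chebyshev's inequality gives

$$E(x,rh)\le(2|2r-1|)^dE(x,h)\le(6|r|)^dE(x,h).$$

For the second assertion it suffices to treat $-|t|^p$. In this case

$$E(t,h)=p(p-1)h^2\int_0^1(1-s)|t+sh|^{p-2}ds.$$

Let $h\ne0$ and $a=|t|+|h|$. The inequality $|t+sh|\ge a/16$ holds on a subset of $[0,1/2]$ of measure at least $1/4$. Indeed, it holds on the whole interval if $|t|\ge|h|$, and otherwise it can fail only where $|t+sh|<|h|/8$. So the integral is at least $(a/16)^{p-2}/8$. With $rh$ in place of $h$, it is at most $(|r|a)^{p-2}/2$. This gives (2.2). $\square$

Let $\Omega$ be the box in (1.1). As in [8], $F_I$ denotes a relatively open face, $\bar F_I$ its closure and $D_I$ its diameter. The vector $g_I$ is the orthogonal projection of $g$ on the subspace parallel to $F_I$.

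**ALGORITHM 2.1:** Let $M\ge1$ and $\beta\in(0,1)$. Given $x^k\in F_I$, choose $x^{k+1}\in\Omega$ by either of the following steps.

*Step 1 (Exit).* Take $x^{k+1}\notin\bar F_I$ satisfying (1.2).

*Step 2 (Inner step).* If $g_I(x^k)\ne0$, take $x^{k+1}\in\bar F_I$ such that

$$f(x^{k+1})-f(x^k)\ge\beta\,\|g_I(x^k)\|\,\|x^{k+1}-x^k\|. \tag{2.3}$$

**ALGORITHM 2.2** (no constraints): If $g(x^k)\neq0$, set $x^{k+1}=x^k+\lambda_kg(x^k)$, with any $\lambda_k>0$ such that

$$f(x^{k+1})-f(x^k)\ge\tfrac23\lambda_k\|g(x^k)\|^2. \tag{2.4}$$

A *gradient trajectory* is a solution of $x'(\tau)=g(x(\tau))$, $\tau\ge0$.

*Remark:* Both algorithms of [8] are instances of Algorithm 2.1. In the notation of that paper, take $\beta=\min\{\alpha\theta,\,1-\sigma L/2\}$ and use its inequalities (2.20), (2.22), (2.23) and (3.25).

## 3. UPPER BOUNDS

This section establishes three theorems.

**THEOREM 3.1:** *If $f$ has order $d$ and $X\subset\mathbb R^n$ is compact and convex, then (1.5) holds.*

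**THEOREM 3.2:** *Let $f$ have order $d$, and let $F_I$ have dimension $\eta$. In any run of Algorithm 2.1:*

*(i) the number of exits from $F_I$ is at most $1+CM\eta d/\ln d$;*

*(ii) the inner steps starting in $F_I$, over all visits, have total length at most $C\beta^{-1}D_I\,\eta d/\ln d$.*

*In particular, every infinite run converges to a point.*

**THEOREM 3.3:** *Let $f$ have order $d$, and let $z$ maximize $f$ on $\mathbb R^n$. Every run of Algorithm 2.2 and every gradient trajectory starting at $x^0$ has length at most*

$$C\sqrt{nd\ln d}\ \|x^0-z\|.$$

Three lemmas are needed. Fix $f$ of order $d$, a compact convex set $X$, and a maximizer $z$ of $f$ on $X$. Put $e(x)=f(z)-f(x)$. If $x\in X$ and $e(x)>0$, then $g(x)\ne0$, and we define

$$\omega(x)=\frac{g(x)}{\|g(x)\|},\qquad v(x)=\frac{e(x)}{\|g(x)\|},\qquad\rho(x)=\langle\omega(x),z-x\rangle.$$

Concavity gives

$$0<v(x)\le\rho(x)\le\|x-z\|, \tag{3.1}$$

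$$\langle\omega(x),y-x\rangle\ge v(x)/2\qquad\text{whenever } e(y)\le e(x)/2. \tag{3.2}$$

For $k\in\mathbb Z$, the *shell* $X_k$ is the set $\{x\in X\mid2^{-k-1}<e(x)\le2^{-k}\}$. The shells with $wd\le k<(w+1)d$ form *window* $w$. Any sequence in $X$ with nondecreasing function values satisfies

$$\sum_{i:\ x^i\in X_k}\frac{e(x^i)-e(x^{i+1})}{e(x^i)}\le2, \tag{3.3}$$

because the numerators add up to at most $2^{-k}$.

**LEMMA 3.1:** *Let $x,y\in X$, $e(x)>0$, $m\ge4$ and $e(y)\le2^{-md}e(x)$. Then*

$$|\langle\omega(x),y-z\rangle|\le2^{4-m}\rho(x).$$

*Proof:* Put $h=y-z$ and $a=-\langle g(z),h\rangle$. Since $z$ is optimal on $X$, we have $a\ge0$. Also $e(y)=a+E(z,h)$. For $r=\pm2^{m-4}$, (2.2) gives

$$f(z)-f(z+rh)=ra+E(z,rh)\le2^{md}e(y)\le e(x).$$

Thus $f(z+rh)\ge f(x)$. As $f$ is concave on $\mathbb R^n$,

$$0\le\langle\omega(x),z+rh-x\rangle=\rho(x)+r\langle\omega(x),h\rangle.$$

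Using both signs of $r$ proves the lemma. $\square$

The next lemma is purely geometric. Its hypothesis (3.5) is one-sided: nothing is assumed about later directions applied to earlier points.

**LEMMA 3.2:** *Let $0<\varepsilon\le1$ and $q=1024/\varepsilon^2$. Let $Y_1,\dots,Y_W$ be nonempty finite subsets of the closed unit ball of $\mathbb R^n$, and let $U_1,\dots,U_W$ be sets of unit vectors. Assume that*

$$\text{for distinct } y,y'\in Y_w,\text{ some }\omega\in U_w\text{ satisfies }|\langle\omega,y-y'\rangle|\ge\varepsilon, \tag{3.4}$$

$$|\langle\omega,y\rangle|\le q^{-2(w'-w)}\qquad\text{for }\omega\in U_w,\ y\in Y_{w'},\ w<w'. \tag{3.5}$$

*Then*

$$\sum_w\ln\#Y_w\le7n\ln(49/\varepsilon).$$

*Proof:* We first make the sets almost orthogonal while keeping their points separated. Let $K_w$ be the convex hull of $0$ and the vectors $\pm q^{w'-w}y$, where $w'>w$ and $y\in Y_{w'}$. Let $P_w$ be the nearest point projection on $K_w$. For $y\in Y_w$, put $\tilde y=y-P_wy$.

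Since $0\in K_w$, both $\tilde y$ and $P_wy$ have norm at most 1. For $h\in K_w$, the projection inequality gives $\langle\tilde y,h\rangle\le\langle\tilde y,P_wy\rangle\le1$. By the symmetry of $K_w$, $|\langle\tilde y,h\rangle|\le1$.

If $w'>w$ and $y'\in Y_{w'}$, then both $q^{w'-w}y'$ and $q^{w'-w}P_{w'}y'$ belong to $K_w$. Therefore

$$|\langle\tilde y,\tilde y'\rangle|\le2q^{-(w'-w)}\qquad(y\in Y_w,\ y'\in Y_{w'}). \tag{3.6}$$

By (3.5), $|\langle\omega,h\rangle|\le1/q$ for $\omega\in U_w$ and $h\in K_w$. So (3.4) implies

$$\|\tilde y-\tilde y'\|\ge\varepsilon-2/q\ge\varepsilon/2\qquad(y\ne y'\text{ in }Y_w). \tag{3.7}$$

Now put $m_w=\#Y_w$ and $H=\sum_w\ln m_w$. We may assume $H>0$. Let $\lambda_w=(\ln m_w/H)^{1/2}$. Then $\sum_w\lambda_w^2=1$, and hence

$$\sum_{w\ne w'}\lambda_w\lambda_{w'}q^{-|w-w'|}\le\frac2{q-1}.$$

Choose all the points $y_w,y'_w\in Y_w$ independently and uniformly, and define

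$$Z=\sum_w\lambda_w\tilde y_w,\qquad Z'=\sum_w\lambda_w\tilde y'_w,\qquad\Delta=\sum_{w:\ y_w\ne y_w'}\lambda_w^2.$$

By (3.6), $\|Z\|^2\le1+4/(q-1)\le4$. By (3.6) and (3.7),

$$\|Z-Z'\|^2\ge\frac{\varepsilon^2}4\Delta-\frac{16}{q-1}\ge\frac{\varepsilon^2}4\Delta-\frac{\varepsilon^2}{32}.$$

So $\|Z-Z'\|\le\varepsilon/6$ forces $\Delta<1/4$.

By comparison of volumes, the ball of radius 2 can be partitioned into at most $(49/\varepsilon)^n$ sets of diameter at most $\varepsilon/6$. The vectors $Z$ and $Z'$ are independent and identically distributed, so they fall in the same set with probability at least $(\varepsilon/49)^n$. Markov's inequality now gives

$$\Big(\frac\varepsilon{49}\Big)^n\le\Pr(\Delta<1/4)\le e^{H/4}\,\mathbb E\,e^{-H\Delta}=e^{H/4}\prod_w\frac{2m_w-1}{m_w^2}.$$

For every integer $m\ge1$ we have $(2m-1)/m^2\le m^{-2/5}$. This is checked directly for $m\le3$, and follows from $m^{3/5}\ge2$ for $m\ge4$. The right-hand side is therefore at most $e^{-3H/20}$, and the bound on $H$ follows. $\square$

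**LEMMA 3.3:** *Let $r>0$ and $0<\varepsilon\le1$. For each $k$ in a finite set $S\subset\mathbb Z$, let $x_k\in X_k$ satisfy*

$$v(x_k)\ge\varepsilon r,\qquad\rho(x_k)\le r.$$

*Assume that, for each window $w$ containing some of these points, there is $b_w\in X$ such that*

$$e(b_w)\le e(x_k)/2,\qquad\|x_k-b_w\|\le r$$

*for all the points $x_k$ in that window. Then*

$$\#S\le C\,\frac{nd}{\ln d}\,\ln^2(2/\varepsilon). \tag{3.8}$$

*Proof:* Let $q=4096/\varepsilon^2$ and $L=6+\lceil2\log_2q\rceil$. Split $S$ into $2L$ classes, according to the parity of $k$ and the residue of its window modulo $L$. Fix one class. For each window $w$ that meets it, let $S_w$ be the set of indices of the class in that window, and put

$$Y_w=\{0\}\cup\{(x_k-b_w)/r\mid k\in S_w\},\qquad U_w=\{\omega(x_k)\mid k\in S_w\}.$$

If $k<j$ belong to $S_w$, then $j\ge k+2$, so $e(x_j)\le e(x_k)/2$. By (3.2), applied to $y=x_j$ and to $y=b_w$, condition (3.4) holds with $\varepsilon/2$. In particular, $\#Y_w=1+\#S_w$.

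Let $w'=w+iL$ be a later window of the class. For $k\in S_w$ we have $e(x_k)>2^{-(w+1)d}$. The point $b_{w'}$ and the points $x_j$, $j\in S_{w'}$, have gap at most $2^{-w'd}$. Lemma 3.1, with $m=iL-1$, gives

$$|\langle\omega,y\rangle|\le2^{6-iL}\le q^{-2i}\qquad(\omega\in U_w,\ y\in Y_{w'}).$$

Hence (3.5) holds after the windows of the class are renumbered consecutively. By Lemma 3.2,

$$\sum_w\ln(1+\#S_w)\le7n\ln(98/\varepsilon).$$

Since $\#S_w\le d$, concavity of the logarithm gives $\#S_w\le d\,\ln(1+\#S_w)/\ln(1+d)$. Summing over the windows and the $2L$ classes proves (3.8). $\square$

*Proof of Theorem 3.1:* Let $R=\operatorname{diam}X$, which we may assume positive. Let $v_k$ be the supremum of $v$ on $X_k$, with $v_k=0$ for an empty shell. By (3.1), $v_k\le R$. Lemma 3.3, with $r=R$ and $b_w=z$, bounds the number of $k$ with $v_k>\varepsilon R$. Since $\ln^2(2/\varepsilon)$ is integrable on $(0,1)$,

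$$\sum_kv_k=R\int_0^1\#\{k\mid v_k>\varepsilon R\}\,d\varepsilon\le CR\,\frac{nd}{\ln d}. \tag{3.9}$$

The terms of (1.4) with $e(x^i)=0$ vanish. By (3.3), those with $x^i\in X_k$ add up to at most $2v_k$. Thus $V(f,X)\le2\sum_kv_k$. $\square$

*Proof of Theorem 3.2:* A vertex is left at most once, so let $\eta\ge1$. The restriction of $f$ to the affine hull of $F_I$ has order $d$ and gradient $g_I$. Let $V_I$ be the quantity (1.4) for this restriction and $X=\bar F_I$. By Theorem 3.1, $V_I\le CD_I\eta d/\ln d$.

Let $y^1,\dots,y^N$ be successive points at which $F_I$ is left by Step 1. Function values never decrease, so

$$f(y^{i+1})-f(y^i)>\frac{D_I}M\|g_I(y^i)\|\qquad(i<N).$$

Here $g_I(y^i)\ne0$, since otherwise $y^i$ would maximize $f$ on $\bar F_I$. Therefore $(N-1)D_I/M\le V_I$, which is (i).

For (ii), take finitely many inner steps from $F_I$. Apply (1.4) to their starting points, followed by the end point of the last one. By (2.3), their total length is at most $V_I/\beta$.

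There are finitely many faces, so the whole run has finite length and converges. $\square$

*Proof of Theorem 3.3:* Let $R=\|x^0-z\|$, which we may assume positive, and let $X$ be the ball with center $z$ and radius $R$. Consider a finite sequence $x^0,\dots,x^N$ with $e(x^i)>0$ for $i<N$. Write $s_i=\|x^{i+1}-x^i\|$, and assume that

$$s_i\|g(x^i)\|\le\tfrac32\big(f(x^{i+1})-f(x^i)\big), \tag{3.10}$$

$$\|x^i-z\|^2-\|x^{i+1}-z\|^2\ge\tfrac12s_i\,\rho(x^i). \tag{3.11}$$

Such a sequence stays in $X$. It is enough to bound its length, for the following reasons.

For Algorithm 2.2, (3.10) is (2.4). It implies $s_i\le\frac32v(x^i)\le\frac32\rho(x^i)$. The left side of (3.11) equals $s_i(2\rho(x^i)-s_i)$, so (3.11) holds too.

For a trajectory, take an initial compact time interval on which $e>0$. There, $\|g\|$ and $\rho$ are bounded away from zero. As the mesh of a subdivision tends to zero, we have uniformly

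$$f(x^{i+1})-f(x^i)=s_i(\|g(x^i)\|+o(1)),$$

and the left side of (3.11) equals $s_i(2\rho(x^i)+o(1))$. So all sufficiently fine inscribed polygons satisfy both conditions. A trajectory that reaches $e=0$ is constant from then on.

Now let $\ell_k$ be the total length of the steps starting in $X_k$. From (3.3), (3.10) and (3.11),

$$\sum_{i:\ x^i\in X_k}\frac{s_i}{v(x^i)}\le3,\qquad\sum_is_i\,\rho(x^i)\le2R^2. \tag{3.12}$$

The Cauchy–Schwarz inequality and $v\le\rho$ give $\sum_k\ell_k^2\le6R^2$. Put $\Lambda_w=\sum_{k=wd}^{(w+1)d}\ell_k$. Each $k$ occurs in at most two of these sums, so

$$\sum_w\Lambda_w^2\le12(d+1)R^2\le18dR^2. \tag{3.13}$$

Set $a=R/\sqrt{nd\ln d}$ and $r=da$. Let $b_w$ be the first point of the sequence with $e\le2^{-(w+1)d-1}$, if there is one. We divide the steps into four groups.

*Case 1: $\rho(x^i)>a$.* By (3.12), these steps have total length at most $2R^2/a$.

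*Case 2: the step starts in a window with $\Lambda_w>r$.* By (3.13), the total length is at most $18dR^2/r=18R^2/a$.

*Case 3: the step starts in a window for which $b_w$ does not exist.* Then $x^N\in X_k$ for some $k$ with $wd\le k\le(w+1)d$. At most two windows have this property. By (3.13), they contribute at most $2R\sqrt{18d}$.

*Case 4: all remaining steps.* In each shell $X_k$ where such steps start, let $x_k$ be one of their starting points with the largest value of $v$. By (3.12), the total length is at most $3\sum_kv(x_k)$. We have $v(x_k)\le\rho(x_k)\le a=r/d$. If $x_k$ is in window $w$, then $e(b_w)\le e(x_k)/2$ and $\|x_k-b_w\|\le\Lambda_w\le r$. Lemma 3.3 therefore gives

$$\sum_kv(x_k)=r\int_0^{1/d}\#\{k\mid v(x_k)\ge\varepsilon r\}\,d\varepsilon\le Cr\,\frac{nd}{\ln d}\cdot\frac{\ln^2d}{d}=Ca\,nd\ln d.$$

With our choice of $a$, each group contributes at most $CR\sqrt{nd\ln d}$. $\square$

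*Remarks:* (i) Inequality (3.9) is a uniform Kurdyka–Łojasiewicz inequality. For $0<t\le\max_Xe$, define

$$m(t)=\min\{\|g(x)\|\mid x\in X,\ e(x)\ge t\},\qquad\Phi(t)=\int_0^t\frac{ds}{m(s)}.$$

If $2^{-k-1}<s\le2^{-k}$, then $1/m(s)\le\sum_{j\le k}2^{j+1}v_j$. Hence $\Phi\le2\sum_jv_j\le CR\,nd/\ln d$, where $R=\operatorname{diam}X$. The function $\Phi$ is concave, and its left derivative satisfies $\Phi'(e(x))\|g(x)\|\ge1$ for all $x\in X$ with $e(x)>0$.

(ii) In [8], linear equality constraints are handled by penalization. Subtracting $\mu\|Ax-b\|^2$ from $f$ preserves (2.2), so our bounds do not depend on the penalty parameter $\mu\ge0$.

## 4. WORST-CASE EXAMPLES

The next two theorems show that little or nothing can be gained in the bounds of Section 3.

**THEOREM 4.1:** *Let $d\ge2$, $n\ge100\ln d$, $M\ge40$ and $\beta\le1/20$. There are a concave polynomial $f$ of degree at most $d$ on $\mathbb R^n$ and a cube $X$, of diameter $R$, such that:*

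*(i) $V(f,X)\ge cR\,nd/\ln d$;*

*(ii) some run of Algorithm 2.1 stays in the interior of $X$ and has length at least $cR\,nd/\ln d$;*

*(iii) on a box $X\times[0,\gamma]$, with $f$ independent of the last variable, some run of Algorithm 2.1 leaves the face $\operatorname{int}X\times\{0\}$ at least $cM\,nd/\ln d$ times.*

**THEOREM 4.2:** *There are absolute constants $C,c>0$ such that, for $d\ge2$ and $n\ge C\ln^3d$, some concave polynomial of degree at most $d$ on $\mathbb R^n$ has a maximizer $z$ and a gradient trajectory, starting at $x^0\ne z$, of length at least*

$$c\,\frac{\sqrt{nd}}{\ln^2d}\,\|x^0-z\|.$$

*Proof of Theorem 4.1:* Let $k=\lfloor(d-2)/4\rfloor$. Define a convex polynomial $\varphi$ of degree at most $d$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(t)=\kappa\,[1-(t-\tfrac12)^2]^{2k},$$

where $\kappa$ is chosen so that $\varphi'(1)=1$. Integrating over $[3/8,5/8]$ shows that $\kappa\le4(64/63)^{2k}$. Hence

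$$|\varphi|,\ |\varphi'|\le\delta:=4(20/21)^{2k}\qquad\text{on }[-\tfrac14,\tfrac14]. \tag{4.1}$$

By symmetry, $\varphi'(t)+\varphi'(1-t)=1$. So $\varphi'(1/2)=\varphi(1)=1/2$, and

$$\tfrac12\le\varphi'\le1,\qquad\tfrac18\le\varphi\le\tfrac12\qquad\text{on }[\tfrac34,1]. \tag{4.2}$$

Let $N$ be the largest integer in $[1,d]$ such that $(N-1)16^N\delta\le1/100$. Since $\delta$ decays exponentially in $d$, we have $N\ge cd$.

Let $m=\lceil65\ln d\rceil$, so that $m\le n$. There are vectors $a_1,\dots,a_N\in\{\pm m^{-1/2}\}^m$ with $|\langle a_i,a_j\rangle|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, random signs fail with probability at most $N^2e^{-m/32}<1$.

Let $B$ be the largest power of 2 with $Bm\le n$, and let $h_1,\dots,h_B$ be the normalized columns of a Hadamard matrix of order $B$. For $i=(b-1)N+j$, with $1\le b\le B$ and $1\le j\le N$, let $p_i$ be the unit vector $h_b\otimes a_j$, completed with zeros to a vector of $\mathbb R^n$. Define

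$$X=[-(Bm)^{-1/2},(Bm)^{-1/2}]^n,\qquad f(x)=-\sum_{i=1}^{BN}16^{-i}\varphi(\langle p_i,x\rangle).$$

Then $R<3$ and $BN\ge c\,nd/\ln d$.

For $t\in[3/4,7/8]$, the point $tp_i$ is interior to $X$. At this point, the terms of $f$ with another value of $b$ vanish together with their gradients. The other $N-1$ terms with the same $b$ are controlled by (4.1). Thus

$$|16^if(tp_i)+\varphi(t)|\le0.01,\qquad\|16^ig(tp_i)+\varphi'(t)p_i\|\le0.01. \tag{4.3}$$

Put $D=R/M$, so $D<0.075$. For $i=1,\dots,BN$ in turn, list the points $tp_i$ with $t=7/8,\ 7/8-3D,\ 7/8-6D,\dots$, as long as $t\ge3/4$. End the list with the origin. Each ray contributes at least $1/(24D)\ge M/72$ points. By (4.2) and (4.3), $0<\|g\|\le1.01\cdot16^{-i}$ at the listed points of ray $i$. There are two kinds of steps.

- A step along ray $i$ has length $3D$. It increases $f$ by at least $0.49\cdot3D\cdot16^{-i}$.
- A step from ray $i$ to the next ray, or from the last ray to the origin, has length between $3/4$ and $1.4$. It increases $f$ by at least $(0.115-0.51/16)16^{-i}$, which is at least $0.08\|g\|$ at its starting point.

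So each step from $x$ to $x^+$ in the list satisfies

$$f(x^+)-f(x)>D\|g(x)\|,\qquad f(x^+)-f(x)>\tfrac1{20}\|g(x)\|\,\|x^+-x\|. \tag{4.4}$$

There are $BN$ steps of the second kind, which proves (i) and (ii).

For (iii), give the listed points the last coordinates $0,\gamma/2,0,\gamma/2,\dots$. If $\gamma$ is small, the strict inequalities (4.4) persist. The steps are then alternately exits from $\operatorname{int}X\times\{0\}$ and inner steps returning to that face. There are at least $BNM/144$ exits. $\square$

For Theorem 4.2 we need a long polygon in few dimensions, and a polynomial that makes the trajectory follow it.

**LEMMA 4.1:** *For $N\ge2$, there are unit vectors $a_0,\dots,a_N$ in dimension at most $C\ln^3N$ such that $\langle a_j,a_l\rangle$ depends only on $|j-l|$, and*

$$S_i:=\sum_{l=1}^i\langle a_0,a_l\rangle\in[0.4,\,0.6]\qquad(1\le i\le N).$$

*Proof:* Consider the measure $d\sigma=(1+\cos\theta)\,d\theta/\pi$ on $[0,\pi]$ and the Dirichlet kernels

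$$Q_i(\theta)=\frac12+\sum_{l=1}^i\cos l\theta=\frac{\sin((i+\frac12)\theta)}{2\sin(\theta/2)},\qquad0\le i\le N.$$

Their integrals are $1/2$ for $i=0$ and $1$ for $i\ge1$. They are bounded in absolute value by $G(\theta)=\min\{N+1,\pi/(2\theta)\}$, and $\Gamma:=\int G\,d\sigma\le C\ln N$.

Draw $\theta_1,\dots,\theta_m$ independently from $G\,d\sigma/\Gamma$, and put $\gamma_s=\Gamma/(mG(\theta_s))$. The sum $\sum_s\gamma_sQ_i(\theta_s)$ is an average of variables in $[-\Gamma,\Gamma]$ with mean $\int Q_i\,d\sigma$. By Hoeffding's inequality, for some $m\le C\ln^3N$ there is a draw for which all $N+1$ sums are within $0.01$ of their means.

The vectors

$$a_j=\big(\sqrt{\gamma_s}\cos j\theta_s,\ \sqrt{\gamma_s}\sin j\theta_s\big)_{s=1}^m$$

satisfy $\langle a_j,a_l\rangle=\sum_s\gamma_s\cos((j-l)\theta_s)$. Their common squared norm lies in $[0.98,1.02]$, and the sums $S_i$ lie in $[0.48,0.52]$. It remains only to normalize them. $\square$

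**LEMMA 4.2:** *Let $N\ge2$, $\lambda=1/(1000N)$ and $t^*\in[-0.6,-0.4]$. There is a convex polynomial $\varphi$ of degree at most $CN\ln N$ with $\varphi(t^*)=\varphi'(t^*)=0$ and*

$$\tfrac14\le\varphi'\le1\ \text{ on }[0,2],\qquad|\varphi'|\le\lambda^3\ \text{ on }[-2,-\lambda],\qquad|\varphi'|\le\lambda^{N+2}\ \text{ on }[-2,-0.1].$$

*Proof:* Let $k=\lceil10\lambda^{-1}\ln(1/\lambda)\rceil$ and

$$b(t)=T_k\Big(1+\frac{\lambda^2-t^2}2\Big)^2\Big(1-\frac{t^2}4\Big)^{2k},\qquad Z=\int_{-2}^2b(t)\,dt.$$

The polynomial $b$ is even and nonnegative. Define $\varphi$ by $\varphi''=b/Z$ and the two conditions at $t^*$.

For $\lambda\le|t|\le2$, the argument of $T_k$ lies in $[-1,1]$, so $b(t)\le e^{-kt^2/2}$. For $|t|\le\lambda/2$, that argument is at least $\cosh(\lambda/2)$, so

$$b(t)\ge\tfrac14e^{k\lambda}e^{-k\lambda^2/4}\ge\tfrac14e^{k\lambda/2}\ge\tfrac14\lambda^{-5}.$$

Hence $Z\ge2\lambda^{-3}$. The integral of $b/Z$ over $[-2,-\lambda]$ is at most $\lambda^3$. Over $[-2,-0.1]$ it is at most $\lambda^3e^{-k/200}\le\lambda^{N+2}$. Over $[-2,0]$ it equals $1/2$. The three estimates follow. $\square$

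*Proof of Theorem 4.2:* We first construct one block of variables. Take $N\ge2$, $\lambda=1/(1000N)$ and the vectors of Lemma 4.1. Set

$$p_0=0,\qquad p_{j+1}=p_j+a_j,\qquad z_0=p_{N+1}.$$

With $S_0=0$, we have $\|z_0\|^2=\sum_{j=0}^N(1+2S_j)\le4N$.

For $0\le j<N$, let $t_j(x)=\langle a_j,p_{j+1}-x\rangle$. Then

$$t_j(p_l)=\begin{cases}1+S_{j-l}\in[1,\,1.6],&l\le j,\\0,&l=j+1,\\-S_{l-j-1}\in[-0.6,\,-0.4],&l\ge j+2.\end{cases} \tag{4.5}$$

Let $\varphi_j$ be given by Lemma 4.2 with $t^*=t_j(z_0)$. Define

$$f_0(x)=-\sum_{j=0}^{N-1}\lambda^j\varphi_j(t_j(x)),\qquad\text{so that}\qquad\nabla f_0(x)=\sum_{j=0}^{N-1}\lambda^j\varphi_j'(t_j(x))\,a_j.$$

This is a concave polynomial of degree at most $CN\ln N$, and $z_0$ maximizes it. Let $x(\tau)$ be its gradient trajectory from the origin.

We claim that there are times $0=\tau_0<\dots<\tau_{N-1}$ with

$$\|x(\tau_j)-p_j\|\le11j\lambda,\qquad t_{j-1}(x(\tau_j))=-\lambda. \tag{4.6}$$

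Here and below, conditions involving $t_{-1}$ are omitted. Assume (4.6) for some $j\le N-2$, and consider the closed set

$$A_j=\{x\mid\operatorname{dist}(x,[p_j,p_{j+1}])\le\tfrac1{20},\ \ t_{j-1}(x)\le-\lambda,\ \ t_j(x)\ge-\lambda\}.$$

It contains $x(\tau_j)$. By (4.5), on $A_j$ all the $t_i$ lie in $[-2,2]$. They are positive for $i>j$ and below $-0.1$ for $i\le j-2$. Lemma 4.2 therefore gives, on $A_j$,

$$\nabla f_0=\lambda^j(\mu a_j+\nu a_{j+1}+\xi),\qquad\mu\ge0,\quad\lambda/4\le\nu\le\lambda,\quad\|\xi\|\le4\lambda^2\le\nu/100. \tag{4.7}$$

Indeed, the indices $i\ge j+2$, $i=j-1$ and $i\le j-2$ contribute at most $2\lambda^2$, $\lambda^2$ and $2\lambda^4$ to $\|\xi\|$, respectively. Moreover, $\mu\ge1/4$ wherever $t_j\ge0$.

As long as the trajectory stays in $A_j$, (4.7) and $S_1\ge0.4$ give

$$-\frac{d}{d\tau}t_j(x(\tau))\ge\lambda^j(\mu+\nu/4)\ge\lambda^{j+1}/16. \tag{4.8}$$

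We use this to bound $\int\lambda^j\nu\,d\tau$. While $t_j\ge0$, we have $\nu\le4\lambda\mu$, so this part of the integral is at most $4\lambda\,t_j(x(\tau_j))\le4.1\lambda$. The part with $-\lambda\le t_j\le0$ is at most $4\lambda$.

Consequently, the component of $x(\tau)-p_j$ orthogonal to $a_j$ has norm at most $(11j+9)\lambda$. Also $-\lambda\le t_j\le1+11j\lambda$. The distance to the segment is thus at most $(22j+10)\lambda<1/20$, and the first constraint defining $A_j$ never becomes active.

Suppose that the second constraint is active at $x\in A_j$. The nearest point $p_j+sa_j$ of the segment satisfies $sS_1\le\lambda+1/20$. Hence $s<0.13$, so $t_j(x)>0$ and $\mu\ge1/4$. By (4.7),

$$\langle a_{j-1},\nabla f_0(x)\rangle\ge\lambda^j(0.1-2\lambda)>0.$$

Thus $t_{j-1}$ is strictly decreasing there, and the trajectory cannot leave through this constraint.

By (4.8), the trajectory reaches $t_j=-\lambda$ at a finite time $\tau_{j+1}$ without leaving $A_j$. At that time its distance to $p_{j+1}$ is at most $(11j+10)\lambda$. This proves (4.6).

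Each of the $N-1$ stages has length greater than $0.9$. So there are times $0<\tau'<\tau''<\infty$ between which the trajectory has length at least $N/4$.

We now take $B$ independent blocks. With $\kappa=\tau''/\tau'$, define

$$f(x_1,\dots,x_B)=\sum_{b=1}^B\kappa^bf_0(x_b).$$

Starting from the origin, block $b$ follows $x(\kappa^b\tau)$. It travels at least $N/4$ during the interval $[\kappa^{-b}\tau',\kappa^{-b}\tau'']$, and these intervals have disjoint interiors. The whole trajectory therefore has length at least $BN/4$. The maximizer $z=(z_0,\dots,z_0)$ has norm at most $2\sqrt{BN}$. So the length is at least $\sqrt{BN}\,\|z\|/8$.

For $d$ above an absolute constant, choose $2\le N\le d$ with $N\ge cd/\ln d$ so that the degree is at most $d$. One block then has at most $C\ln^3d$ variables. For $n\ge C\ln^3d$ we can take $B\ge cn/\ln^3d$ blocks and leave the remaining variables unused. This gives the stated bound.

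For the finitely many smaller values of $d$, use the same product construction with $B=n$, the one-variable function $f_0(t)=-(t-1)^2$, and a time interval on which its trajectory has length $1/2$. The resulting length is at least $\sqrt n\,\|z\|/2$. $\square$

## 5. FINAL REMARKS

For each fixed degree, concave polynomials behave in the worst case like concave quadratics. As the dimension grows, $V$ is of order $n$ times the diameter, and gradient trajectories have length of order $\sqrt n$ times the initial distance to a maximizer. At the other extreme, take $d=\lfloor e^{n/100}\rfloor$ in Theorem 4.1. Then the exit rule (1.2) permits exponentially many exits from one face, already for $M=40$. So the exponential dependence on the dimension in (1.3) cannot be removed for general concave functions on the basis of that rule alone.

Theorem 3.2 concerns each face separately. It does not bound the number of different faces visited, which can be exponential for classical active set methods even on quadratics [6]. Theorem 4.1(iii) concerns the model Algorithm 2.1. The algorithms of [8] apply an additional test before leaving a face, and we have not shown that our example passes it.

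For gradient trajectories, a factor $\ln^{5/2}d$ remains between Theorems 3.3 and 4.2. We also do not know whether (1.5) holds for polynomials that are concave only on $X$, since Lemma 3.1 uses concavity outside that set.
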